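\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib,times}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\title{Online Influence Maximization under Unknown Weights and Unknown Saturation:\\ The Regret Exponent Is $3/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
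We consider online influence maximization when every edge has an unknown weight and every node responds to the total weight of its active neighbors through an unknown concave function. This model contains independent cascades, linear thresholds and count-based decreasing cascades. It also yields decreasing cascades that depend on the sender, whose formulation and learning were left open by Kong et al.\ (2023). We give an algorithm with regret $\widetilde O(n^8T^{3/5})$ against the best seed set, on every $n$-node graph, from node-level feedback and without regularity assumptions. The exponent is optimal: regret $\mathrm{poly}(n)\,T^{a}$ is impossible for $a<3/5$, even with known weights and edge-level feedback. If either the additive weights or the concavity is dropped, learning takes exponentially many rounds. These results are statistical, and the algorithm does not run in polynomial time.
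\end{abstract}

\section{Introduction}

Whether a user of a social network adopts a product depends on who recommends it and on how much the user has already heard about it. The independent cascade (IC) and linear threshold (LT) models \citep{kkt03} express the first effect by edge weights, but they prescribe the response to repeated exposure in advance. The decreasing cascade (DC) model \citep{kkt05} allows for market saturation, in which each failed recommendation makes later ones weaker.

In online influence maximization (OIM), an agent who does not know the diffusion parameters chooses a seed set in each of $T$ rounds and learns from the resulting cascades. \citet{kong23} introduced OIM under DC. They obtained $\widetilde O(\mathrm{poly}(n)\sqrt T)$ regret when the success probability of an attempt depends only on its target and on the number of earlier failures. In this \emph{count-based} case all senders are interchangeable. They asked for a treatment that includes the strength of the sender and still respects the axioms of DC. Behind this lies a basic question: can an agent learn both who is influential and how users saturate, without being told the form of either?

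We answer this question for the \emph{weighted saturation} (WS) model, where a node is activated with probability equal to an unknown concave function of an unknown weighted sum. The table shows the best exponent of $T$ in a regret bound that is polynomial in $n$.

\begin{center}
\begin{tabular}{lll}
\hline
Model & Exponent & Source\\
\hline
IC, LT, count-based DC & $1/2$ & earlier work (Section~\ref{sec:related})\\
WS, and its DC instances & $3/5$ & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
General DC & $1$ & Theorem~\ref{thm:hard}\\
WS without concavity & $1$ & Theorem~\ref{thm:hard}\\
\hline
\end{tabular}
\end{center}

It is not obvious that any polynomial bound holds for WS. The weights need not be identifiable, and two-sided confidence intervals for the activation probabilities can stay wide for exponentially many samples. Our main tool is that saturation makes this uncertainty one-sided. The \emph{upper} envelope of all functions that fit the data is close to the truth on average (Theorem~\ref{thm:env}), and an optimistic agent needs nothing more.

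\section{Related Work}\label{sec:related}

Polynomial $\sqrt T$ regret is known for IC with edge-level feedback \citep{wang17,wen17}, for LT with node-level feedback \citep{li20}, and for count-based DC with edge-level feedback \citep{kong23}. \citet{zhang22} treat IC with node-level feedback under a non-degeneracy assumption, and \citet{feng23} treat acyclic networks with known link functions. In each case either the response function or the weights are given. The model-independent method of \citet{vaswani17} optimizes a surrogate for the spread. As a diffusion process, WS is the concave case of the general linear threshold model of \citet{kagan24}, who study offline estimation under identifiability conditions. To our knowledge, no regret bound against the best seed set that is polynomial in $n$ and sublinear in $T$ was known when both ingredients are unknown.

Unknown links also occur in ridge bandits on convex bodies \citep{lattimore21,bakhtiari25} and in single-index bandits with random contexts \citep{kang25,dey26}. There the reward is one ridge function evaluated at the chosen action. In OIM, $n$ such functions interact, and their inputs are random sets that the agent cannot choose directly.

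We borrow several ideas. Confidence bands from local tests and shape constraints appear in \citet{dumbgen03}, and are applied to bandits by \citet{chatterjee21}. Testing residuals on a family of sets is the idea behind multicalibration \citep{hebert18}. The counting step in Theorem~\ref{thm:env} adapts arguments for the eluder dimension \citep{russo13} and the disagreement coefficient \citep{foster21}. Our estimator combines likelihood with brackets \citep{wong95} and a doubly robust correction \citep{robins94}. The lower bound uses the bump method for continuum-armed bandits \citep{kleinberg04}, where $3/5$ is the exponent for twice differentiable rewards \citep{liu21}.

\section{Setting}

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes. We identify subsets of $V$ with vectors in $\{0,1\}^V$. Let $\cF$ be the class of functions
\[
f(x)=g(w\cdot x),\qquad w\in[0,\infty)^V,\quad g:[0,\infty)\to[0,1]\text{ concave and nondecreasing},\quad g(0)=0 .
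\]
A WS instance assigns to each node $v$ a function $f_v\in\cF$ whose weights vanish outside the in-neighbors of $v$. In a cascade from a seed set $S$, the nodes draw independent uniform thresholds $\theta_v\in(0,1]$, and
\begin{equation}\label{eq:process}
A_0=S,\qquad A_j=A_{j-1}\cup\{v:f_v(A_{j-1})\ge\theta_v\}\quad(j=1,\dots,n).
\end{equation}
Always $A_{n-1}=A_n$. The influence spread is $r(S,f)=\E|A_n|$. These definitions also apply to arbitrary monotone functions $f_v$ with values in $[0,1]$ and $f_v(\emptyset)=0$.

Equivalently, newly active neighbors make attempts one at a time. After the nodes of $S'$ have failed, $u$ activates $v$ with probability
\[
p_v(u,S')=\frac{f_v(S'\cup\{u\})-f_v(S')}{1-f_v(S')},
\]
where $0/0=0$ throughout the paper. DC requires two properties.

\textbf{Order-independence.} The probability that all nodes of $S'$ fail must not depend on their order. Here it telescopes to $1-f_v(S')$, so the property always holds.

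\textbf{Decreasing.} The probability $p_v(u,S')$ must be nonincreasing in $S'$. This holds if $g=1-e^{-\phi}$ with $\phi$ concave, because then $p_v(u,S')=1-\exp\big(\phi(w\cdot S')-\phi(w\cdot S'+w_u)\big)$.

We call a WS instance with the decreasing property a \emph{weighted DC} instance. The simpler proposal $p_v(u,S')=a_ub_{|S'|}$ does not work, since order-independence for two senders forces $(a_u-a_{u'})(b_0-b_1)=0$. Count-based DC is the case of unit weights. IC is the case $g(s)=1-e^{-s}$, and LT is the case $g(s)=\min\{1,s\}$.

In each round $t\le T$, where $T\ge2$, the agent chooses $S_t\in\cS=\{S:|S|\le K\}$ and a fresh cascade runs under the unknown instance $f^*$. \emph{Node-level feedback} reveals $(A_0,\dots,A_n)$. \emph{Edge-level feedback}, as in \citet{kong23}, also reveals the outcome of each attempt on an inactive node. The regret is
\[
R(T)=\E\sum_{t=1}^T\big(\opt-r(S_t,f^*)\big),\qquad \opt=\max_{S\in\cS}r(S,f^*).
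\]

We compare with $\opt$ itself because the usual benchmark $(1-1/e)\opt$ cannot distinguish these models. The spread is submodular under DC and WS \citep{kkt05,mossel10}. Hence greedy selection attains $(1-(1-1/K)^K)\opt\ge(1-1/e)\opt+1/(3e)$, as $\opt\ge K$. Running it on sampled spreads, as \citet{nie22} do, therefore reaches the scaled benchmark after $\mathrm{poly}(n)\log T$ rounds. An upper bound on $R(T)$ also bounds every scaled regret.

Below, $C$ and $c$ denote positive absolute constants that may change from line to line.

\section{The WS-UCB Algorithm}

WS-UCB (Algorithm~\ref{alg}) searches for the value $\opt$ by bisection. For a target value $\beta$, it plays uniformly among the remaining seed sets and discards those whose upper confidence bound is below $\beta$. The bounds come from a routine $\mathrm{Batch}(\cA,N)$, with parameters
\[
L=\log(nT),\quad M=\Big\lfloor\frac{c_0N^{1/5}}{nL}\Big\rfloor,\quad \eta=\frac{nL}{M^2},\quad\gamma=N^{-2/3},\quad \epsilon_N=C_0n^7L^6N^{-2/5}.
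\]
Here $c_0\le1$ is a small absolute constant and $C_0$ is a large one.

\begin{algorithm}[t]
\caption{WS-UCB (stopped after $T$ rounds)}\label{alg}
\begin{algorithmic}[1]
\STATE $\lo=0$, $\hi=n$, $\cA^{\rm best}=\cS$
\WHILE{$\hi-\lo>1/T$}
\STATE Start a phase: $\Delta=\hi-\lo$, $\beta=(\lo+\hi)/2$, $\cA=\cS$, $N=1$
\REPEAT
\STATE $\bar r=\mathrm{Batch}(\cA,N)$ and $\cA'=\{S\in\cA:\bar r(S)\ge\beta\}$
\STATE \textbf{if} $\cA'=\emptyset$, set $\hi=\beta$ and end the phase
\STATE \textbf{else if} $|\cA'|<|\cA|/2$, set $N=1$
\STATE \textbf{else if} $\epsilon_N\le\Delta/8$, set $\lo=\beta-\Delta/4$, $\cA^{\rm best}=\cA'$ and end the phase
\STATE \textbf{else} double $N$
\STATE $\cA=\cA'$
\UNTIL{the phase has ended}
\ENDWHILE
\STATE Play uniformly from $\cA^{\rm best}$ in all remaining rounds
\end{algorithmic}
\end{algorithm}

The routine plays $2N$ independent seed sets from the uniform distribution $q$ on $\cA$. If $M^2<nL$, it returns $\bar r\equiv n$. Otherwise it proceeds in three steps.

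\textbf{Pilot estimate.} Put $A_{-1}=\emptyset$. Under an instance $f$, a chain $y=(A_0\subseteq\dots\subseteq A_n)$ has probability $P_f(y)=q(A_0)\prod_v\ell_v(y;f_v)$, where
\[
\ell_v(y;f_v)=\begin{cases}1,&v\in A_0,\\ f_v(A_{j-1})-f_v(A_{j-2}),&v\in A_j\setminus A_{j-1},\ j\ge1,\\ 1-f_v(A_{n-1}),&v\notin A_n.\end{cases}
\]
Equivalently, at step $j$ each inactive node $v$ independently stays inactive with probability
\[
s_{v,j}(f)=\frac{1-f_v(A_{j-1})}{1-f_v(A_{j-2})}.
\]
Let $\cN\subset\cF$ be a smallest $\gamma$-net in the supremum norm. For each $v$, choose $\hat f_v\in\cN$ to maximize $\prod_y(\ell_v(y;\hat f_v)+2\gamma)$, where $y$ runs over the first $N$ cascades.

\textbf{Residuals.} For $v\notin A_0$, let $X_v$ be the final active set when $v$ is forbidden to activate. Define the sub-probability measure
\[
\mu_v^f(B)=\PP_f(v\notin A_0,\ X_v\in B),\qquad B\subseteq\{0,1\}^V .
\]
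It does not depend on $f_v$. Write $\hat\mu_v=\mu_v^{\hat f}$. We would like to regress the activation of $v$ on $X_v$, but $X_v$ is not observed once $v$ activates. The following statistic corrects for this.

Let $\cB$ be the family of intersections of at most five halfspaces with $\{0,1\}^V$. Fix $v$ and $B\in\cB$. For a history $(A_0,\dots,A_{j-1})$ with $v\notin A_{j-1}$, continue the cascade with the transition probabilities of $\hat f$, forcing $v$ to stay inactive at step $j$. Let $Q_j$ be the resulting probability of the event $\{v\notin A_n,\ A_n\in B\}$. Set
\[
D_{v,B}(y)=\sum_{j=1}^n\one{v\notin A_{j-1}}\,Q_j\,\big(\one{v\notin A_j}-s_{v,j}(\hat f)\big),
\]
and let $\bar D_{v,B}$ be its average over the last $N$ cascades.

\textbf{Optimism.} Let
\begin{equation}\label{eq:conf}
\cC_v=\Big\{f\in\cF:\ \Big|\int_B(\hat f_v-f)\,d\hat\mu_v-\bar D_{v,B}\Big|\le\eta\Big(\hat\mu_v(B)+\frac1M\Big)\text{ for all }B\in\cB\Big\}.
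\end{equation}
Put $U_v(x)=\sup_{f\in\cC_v}f(x)$, with $U_v=0$ if $\cC_v$ is empty. Each $U_v$ is monotone and vanishes at $\emptyset$. The routine returns $\bar r(S)=r(S,U)$.

\subsection{Regret Bounds}

\begin{theorem}\label{thm:upper}
For every graph, every $K$ and every WS instance, WS-UCB with node-level feedback satisfies
\[
R(T)\le C\,n^8\,T^{3/5}\log^7(nT).
\]
\end{theorem}

The algorithm does not need to know the edges, and the proof works for any nonempty family $\cS$. It assumes no bounds on the weights or on the slopes of $g$. We have not optimized the power of $n$. The power of $T$ cannot be improved.

\begin{theorem}\label{thm:lower}
For every $T\ge2$ there are a graph with $O(\log^2T)$ nodes, a budget $K$, and a family of weighted DC instances with the same known weights, such that every algorithm with edge-level feedback has
\[
R(T)\ge c\,T^{3/5}/\log^2T
\]
on some instance in the family. Hence no bound $\mathrm{poly}(n)\,T^a$ holds with $a<3/5$.
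\end{theorem}

The next theorem shows that neither restriction in the model can simply be dropped.

\begin{theorem}\label{thm:hard}
Let $n=2K+1$ and $T\le\frac12\binom{2K}{K}$. Every algorithm with edge-level feedback has
\begin{itemize}
\item[(a)] $R(T)\ge T/(64K^2)$ on some general DC instance;
\item[(b)] $R(T)\ge T/2$ on some instance $f_v(x)=g_v(w_v\cdot x)$ with $w_v\ge0$ and $g_v$ nondecreasing.
\end{itemize}
\end{theorem}

Theorem~\ref{thm:upper} is proved in Appendix~\ref{app:main}, and the lower bounds in Section~\ref{sec:lower}. The upper bound rests on the following property of $\cF$, which does not involve the graph.

\subsection{The Envelope Condition under Saturation}

\begin{theorem}\label{thm:env}
Let $M\ge2$ be an integer, $L\ge\log(nM)$ and $\eta\ge nL/M^2$. Let $\nu$ be any sub-probability measure on $\{0,1\}^V$, and let $f^*\in\cC\subseteq\cF$. Suppose that
\begin{equation}\label{eq:tests}
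\Big|\int_B(f-f^*)\,d\nu\Big|\le\eta\Big(\nu(B)+\frac1M\Big)\qquad\text{for all }f\in\cC,\ B\in\cB .
\end{equation}
Then
\[
\int\sup_{f\in\cC}\big(f(x)-f^*(x)\big)\,d\nu(x)\le Cn^2L^3\eta .
\]
\end{theorem}

The corresponding statement for the lower envelope is false. Let $\nu$ be uniform on the sets of size $\lfloor n/2\rfloor$, and let $f^*(x)=\min\{1,|x|\}$. For each such set $S$, the function $\min\{1,|x\setminus S|\}$ differs from $f^*$ on the support of $\nu$ only at $S$. All these functions satisfy \eqref{eq:tests} unless $\eta/M$ is exponentially small. Yet on the support their lower envelope is $0$, while $f^*=1$.

\begin{proof}[Proof of Theorem~\ref{thm:env}]
Place the missing mass of $\nu$ at $\emptyset$, where all functions vanish. By keeping one near-maximizer for each $x$, we may assume that $\cC$ is finite. Apply Lemma~\ref{lem:regular} with $\zeta=M^{-2}$, and replace every member of $\cC$, including $f^*$, by a $\zeta$-regular function. This changes the integral by at most $4M^{-2}$, and \eqref{eq:tests} now holds with $5\eta$. The parameter $\Lambda$ of that lemma is at most $5nL$, so $\Lambda/M^2\le5\eta$. Regular functions are defined and concave on $[0,1]^V$. Write $z_x=f^*(x)$ and $e_f=f-f^*$.

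\medskip\noindent\emph{Step 1: each single function is accurate.} We claim that
\begin{equation}\label{eq:l1}
\int|e_f|\,d\nu\le C\eta\qquad(f\in\cC).
\end{equation}
Partition $[0,1]$ into $O(M)$ intervals $I$ of length at most $1/M$ whose interiors have $(\kappa_f+\kappa_{f^*})$-mass at most $\Lambda/M$. By Lemma~\ref{lem:regular}(b), $f$ is within $\Lambda/M^2$ of an affine function $l$ on $\{f\in I\}$. Likewise $f^*$ is within $\Lambda/M^2$ of an affine function $l^*$ on $\{f^*\in I\}$. Split $\{f^*\in I\}$ into four sets: $f$ lies below $I$; $f$ lies above $I$; $f\in I$ and $l>l^*$; $f\in I$ and $l\le l^*$. Each such set $B$ belongs to $\cB$, and $e_f$ has constant sign on it up to an error $2\Lambda/M^2$. Thus $\int_B|e_f|\,d\nu\le C\eta(\nu(B)+1/M)$. Summing gives \eqref{eq:l1}.

\medskip\noindent\emph{Step 2: windows.} Order the cube by a linear functional without ties along which $f^*$ is nondecreasing. A small generic perturbation of the weights of $f^*$ gives one. Lay the points out on $[0,1]$ in this order, giving each a segment of length equal to its $\nu$-mass. From now on we use the same letter for a position in $[0,1]$ and the cube point it represents. Integrals are with respect to Lebesgue measure.

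Cut $[0,1]$ at the multiples of $1/M$, and also where $z$ crosses a multiple of $1/M$. This gives at most $2M$ intervals, called \emph{windows}. A window $W$ has length at most $1/M$. Its levels span an interval $[z_W^-,z_W^+]$ of length $\delta_W\le1/M$, and these level intervals are ordered, with disjoint interiors.

An interval $I\subseteq W$ consists of an intersection of two halfspaces and fractions of at most two further points. Singletons belong to $\cB$. So for every halfspace $H$, including the whole cube,
\begin{equation}\label{eq:local}
\Big|\int_{I\cap H}e_f\Big|\le5\eta\Big(|I|+\frac3M\Big)\le\frac{20\eta}{M}.
\end{equation}
On $W\cap\{f<z_W^-\}$ we have $e_f\le f-z_W^-<0$. Therefore
\begin{equation}\label{eq:under}
\int_W(z_W^--f)_+\le20\eta/M .
\end{equation}

\noindent\emph{Step 3: extrapolation from two other points.} In each window, repeat the following operation $J=\lceil14L\rceil$ times, starting with the whole window. Split the remaining set into seven consecutive cells of equal measure. Choose levels $y_1\le\dots\le y_6$ such that $z\le y_k$ on the first $k$ cells and $z\ge y_k$ on the others. Let $k\in\{2,\dots,6\}$ maximize $\omega=y_k-y_{k-1}$. Define $(X^a,X^b,X)$ to be the cells numbered $(k-1,k+1,k+2)$ if $k\le4$, and $(k+1,k-1,k-2)$ otherwise. Then remove $X$ from the remaining set.

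Every cell is a union of at most $J$ intervals. The positions that are never removed have total measure $(6/7)^J\le M^{-2}$.

For $a\in X^a$, $b\in X^b$ and $x\in X$, the level $z_b$ lies between $z_a$ and $z_x$. Moreover, $|z_b-z_a|\ge\omega$ and $|z_x-z_b|\le2\omega$. Put
\[
\rho=\frac{|z_x-z_b|}{|z_b-z_a|}\in[0,2],\qquad \bar b=\frac{\rho a+x}{1+\rho}\in[0,1]^V,
\]
where $\rho=0$ if $\omega=0$. Then $\rho z_a+z_x=(1+\rho)z_b$. Concavity gives $(1+\rho)f(\bar b)\ge\rho f(a)+f(x)$, which rearranges to
\begin{equation}\label{eq:three}
e_f(x)\le(1+\rho)\big(f(\bar b)-f(b)\big)+(1+\rho)e_f(b)-\rho e_f(a).
\end{equation}
For the triple $\xi=(a,b,x)$ in window $W$, define
\[
\Gamma(\xi)=\max_{f\in\cC}\big(f(\bar b)-\max\{f(b),z_W^-\}\big)_+ .
\]
The first term on the right of \eqref{eq:three} is at most $3\Gamma(\xi)+3(z_W^--f(b))_+$.

Fix $f$ and $x$, and average \eqref{eq:three} over independent uniform $a\in X^a$ and $b\in X^b$. The weight $\rho$ is monotone in each of the positions $a,b$ when the other is fixed. A monotone weight with values in $[0,3]$ is a mixture of indicators of half-lines, of total mass at most $3$. So \eqref{eq:local} bounds the averages of the last two terms by $CJ\eta/(M|X|)$. Together with \eqref{eq:under}, this yields
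\[
\max_{f\in\cC}e_f(x)\le3\,\E_{a,b}\Gamma(a,b,x)+\frac{CJ\eta}{M|X|}\qquad(x\in X).
\]
Now draw a random triple $\xi$. Take $x$ uniform in $[0,1]$. If it lies in a removed cell $X$, draw $a,b$ as above. Otherwise put $a=b=\bar b=x$ and $\rho=0$, so that $\Gamma=0$. There are at most $2MJ$ removed cells, and hence
\begin{equation}\label{eq:reduce}
\int\max_{f\in\cC}e_f\,d\nu\le3\,\E\Gamma+CJ^2\eta .
\end{equation}

\noindent\emph{Step 4: each single function is accurate on triples.} Let
\[
\err_f(\xi)=|e_f(a)|+|e_f(b)|+|e_f(x)|+|f(\bar b)-z_b| .
\]
We claim that
\begin{equation}\label{eq:err}
\E\,\err_f\le\eta':=CL\eta\qquad(f\in\cC),
\end{equation}
where we take $C$ large enough that $\eta'\ge M^{-2}$. The positions $a,b,x$ have densities at most $J+1$, so \eqref{eq:l1} handles the first three terms.

For the last term, let $m=\max\{|e_f(a)|,|e_f(x)|\}$. The value $f(\bar b)$ lies between $f(a)$ and $f(x)$. If $m\ge\delta_W$, it follows that $|f(\bar b)-z_b|\le2m$. Otherwise all three values lie in $I_W=[z_W^--\delta_W,z_W^++\delta_W]$, and Lemma~\ref{lem:regular}(b) gives
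\[
|f(\bar b)-z_b|\le m+3\delta_W\kappa_f(I_W).
\]
The windows with $y\in I_W$ have level intervals inside $[y-2/M,y+2/M]$. Their widths therefore sum to at most $4/M$. Integrating over $y$ against $\kappa_f$ gives $\sum_W|W|\,\delta_W\kappa_f(I_W)\le4\Lambda/M^2$. This proves \eqref{eq:err}.

\medskip\noindent\emph{Step 5: few triples have large $\Gamma$.} Fix $t\in[M^{-2},1]$. For a triple $\xi$ in window $W$ with $\Gamma(\xi)>t$, fix a maximizer $f_\xi(x)=g(w\cdot x)$. Define $u\in(w\cdot b,w\cdot\bar b)$ by
\[
g(u)=\max\{f_\xi(b),z_W^-\}+t/2 .
\]
Let $\sigma$ be a supergradient of $g$ at $u$, and put $\alpha_\xi=\sigma w$. For any triple write $d_\xi=\bar b-b\in[-1,1]^V$. Then $\|\alpha_\xi\|_1\le\exp(\Lambda)$, and
\begin{equation}\label{eq:diag}
\alpha_\xi\cdot d_\xi\ge\sigma(w\cdot\bar b-u)\ge f_\xi(\bar b)-g(u)\ge t/2 .
\end{equation}
Consider another triple $\xi'$ with $\err_{f_\xi}(\xi')\le t/4$. Suppose that it lies in an earlier window, or that it lies in $W$ and $t\ge4/M$. Then $f_\xi(b')$ and $f_\xi(\bar b')$ are at most $z_W^-+t/2\le g(u)$. The slope of $g$ on $[0,u]$ is at least $\sigma$, so
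\begin{equation}\label{eq:off}
|\alpha_\xi\cdot d_{\xi'}|\le|f_\xi(\bar b')-f_\xi(b')|\le\err_{f_\xi}(\xi').
\end{equation}

Draw $k=\lceil t/(16\eta')\rceil\le M^2$ independent triples $\xi_1,\dots,\xi_k$. Call $i$ \emph{good} if
\begin{itemize}
\item[(i)] $\Gamma(\xi_i)>t$;
\item[(ii)] $\sum_{j\ne i}\err_{f_{\xi_i}}(\xi_j)\le t/4$;
\item[(iii)] either $t\ge4/M$, or no other $\xi_j$ lies in the window of $\xi_i$.
\end{itemize}
Condition on a value of $\xi_i$ satisfying (i). By \eqref{eq:err} and Markov's inequality, (ii) fails with probability at most $4(k-1)\eta'/t\le1/4$. When $t<4/M$, (iii) fails with probability at most $(k-1)/M\le1/(4\eta'M^2)\le1/4$. Thus the expected number of good indices is at least $\frac k2\PP(\Gamma>t)$.

We now bound that number deterministically. Sort the good indices by window, breaking ties arbitrarily. Take two different subsets of them, and let $i$ be the last index in their symmetric difference. By \eqref{eq:diag}, \eqref{eq:off} and (ii), the two subset sums of the vectors $d_{\xi_j}$ have inner products with $\alpha_{\xi_i}$ that differ by at least $t/4$. So all subset sums are at least $t\exp(-\Lambda)/4$ apart in the supremum norm. They lie in $[-k,k]^V$. If there are $k'$ good indices, then
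\[
2^{k'}\le\big(1+8k\exp(\Lambda)/t\big)^n,\qquad\text{so}\qquad k'\le Cn^2L .
\]
It follows that $\PP(\Gamma>t)\le Cn^2L\eta'/t$. Integrating over $t$ gives $\E\Gamma\le M^{-2}+Cn^2L^3\eta$, and \eqref{eq:reduce} completes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In both constructions, every edge goes from a source to a sink, and attempts are made in any fixed order.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The seed set will encode a number in binary, and that number will select a point on one unknown saturation curve. Let $M=2^{K-1}$ be the least power of two that is at least $\max\{4,T^{1/5}\}$. Put $Z=4K$.

\emph{The graph.} There are sources $a_i,b_i$ for $i\in[K]$. A \emph{transversal} is a seed set containing exactly one node of each pair. It encodes $x=\sum_i2^{-i}x_i$, where $x_i=\one{a_i\in S}$. A special sink $v$ has weight $1+2^{-i}$ from $a_i$ and weight $1$ from $b_i$. A transversal thus gives it total weight $K+x$. Its baseline response is
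\[
g_0(Zs)=(4s-s^2)/64\quad(0\le s\le1),
\]
continued as a constant beyond $Z$. With $c_2=1/(64Z^2)$ and $c_1=14Kc_2$, we have $g_0(K+x)=g_0(K)+c_1x-c_2x^2$.

A \emph{gate} of probability $\pi$ is a sink with unit weights and response $\pi\min\{1,s\}$. Its first attempt succeeds with probability $\pi$ and later attempts fail, so it has the decreasing property. Add the following gates:
\begin{itemize}
\item for each $i$, two gates of probability $1$ with in-neighbors $a_i,b_i$;
\item for each $(i,j)\in[K]^2$, a gate of probability $c_22^{-i-j}$ with in-neighbors $b_i,a_j$;
\item for each $i$, a gate of probability $c_32^{-i}$ with in-neighbor $b_i$, where $c_3=c_1-c_2(1-2^{-K})>0$.
\end{itemize}
The graph has $K^2+5K+1$ nodes. On a transversal, the last two groups contribute
\[
c_2\sum_{i,j}2^{-i-j}(1-x_i+x_ix_j)+c_3\sum_i2^{-i}(1-x_i)=\text{const}-c_1x+c_2x^2 .
\]
So under $g_0$ all transversals have the same spread, which is at least $3K$. Any other seed set misses some pair. The unseeded nodes among $v$ and the last two groups contribute at most $1$ in total. The spread of such a set is therefore at most $K+2(K-1)+1=3K-1$.

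\emph{The alternatives.} For $j\in[M]$, let $I_j=(K+\frac{j-1}M,K+\frac jM)$ and
\[
g_j(u)=g_0(u)+\varepsilon\sin^2\!\big(\pi M(u-K)\big)\one{u\in I_j},\qquad \varepsilon=\frac1{1280M^2Z^2}.
\]
As a function of $s=u/Z$, the added term is continuously differentiable. Its first derivative and its piecewise second derivative are at most $1/64$ in absolute value. Hence, with derivatives in $s\in[0,1]$,
\[
\tfrac1{64}\le g_j'\le\tfrac5{64},\qquad g_j''\le-\tfrac1{64},\qquad g_j\le\tfrac3{64}.
\]
These imply $(1-g_j)g_j''+(g_j')^2\le0$. So $-\log(1-g_j)$ is concave, and $g_j$ defines a weighted DC instance. Exactly one transversal $S^j$ has $K+x\in I_j$, and it sits at the midpoint. Under $g_j$, it is better than every other seed set by at least $\varepsilon$.

\emph{The information.} Only the feedback at $v$ depends on $j$. Let $0=u_0<u_1<\cdots$ be the partial sums of the weights of the seeded sources, in the order of their attempts. Attempt $i$ is the first success with probability $g_j(u_i)-g_j(u_{i-1})\ge1/(64Z)$. All attempts fail with probability at least $61/64$. Since the weights are at least $1$, at most one partial sum lies in $(K,K+1)$.

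Let $N_j$ count the rounds in which $v$ is unseeded and a partial sum lies in $I_j$. Then $\sum_jN_j\le T$, so $\E_0N_j\le T/M$ for some $j$. In a counted round, replacing $g_0$ by $g_j$ changes two outcome probabilities by at most $\varepsilon$ each. In other rounds it changes nothing. The chain rule and the bound $\mathrm{KL}\le\chi^2$ give
\[
\mathrm{KL}(\PP_0\|\PP_j)\le128Z\varepsilon^2T/M\le1/8,
\]
because $M^5\ge T$. By Pinsker's inequality, $\E_jN_j\le T/M+T/4\le T/2$. Every play of $S^j$ is counted in $N_j$. So the regret under $g_j$ is at least $\varepsilon T/2\ge cT^{3/5}/\log^2T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take $2K$ sources and one sink $v$. Let $S^*$ be a uniformly random set of $K$ sources. For (a), put $\varepsilon=1/(16K^2)$ and $f_v=1-e^{-\Phi}$, where
\[
\Phi(S)=\varepsilon\big(8K|S|-|S|^2+\one{S=S^*}\big)
\]
for sets $S$ of sources. Without the indicator, first differences are at least $4K\varepsilon$ and second differences equal $-2\varepsilon$. The indicator changes each by at most $\varepsilon$. So $\Phi$ is monotone and submodular, and the instance is DC. Every other seed set is worse than $S^*$ by at least $e^{-7/16}(1-e^{-\varepsilon})\ge\varepsilon/2$.

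For (b), let $w_v$ be the indicator of $S^*$ and let $g_v(s)=\one{s\ge K}$. The gap is then $1$.

In both cases, until $S^*$ is played, the feedback has the same law as in the instance with the indicator removed. So $S^*$ is played with probability at most $T/\binom{2K}K\le1/2$. Both bounds follow.
\end{proof}

\section{Conclusion}

The strengths of senders and the saturation of receivers can be learned together, from activation times alone, with regret polynomial in the size of the network. Allowing both raises the optimal exponent of $T$ from $1/2$ to $3/5$. General decreasing cascades admit no polynomial bound that is sublinear in $T$.

Two questions remain. The first is the correct power of $n$. The second concerns computation. Exact influence maximization is NP-hard \citep{kkt03}, and WS-UCB enumerates seed sets and tests. We do not know whether its guarantee can be attained with polynomially many calls to a standard offline oracle and polynomial additional time.

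\appendix
\section{Important Lemmas}

The first lemma removes the need for assumptions on weights and slopes. For $\zeta\in(0,1/2]$, put $\Lambda=(2n+1)\log(n/\zeta)$. Call $f(x)=g(w\cdot x)$ in $\cF$ \emph{$\zeta$-regular} if $\|w\|_1\le1$ and all slopes of $g$ on $[0,1]$ lie in $[\zeta,\zeta e^\Lambda]$. The inverse of $g$ is then convex on $[0,g(1)]$. Let $\kappa_f$ be the Stieltjes measure of $\log(g^{-1})'$ on $(0,g(1))$. Its total mass is at most $\Lambda$.

\begin{lemma}\label{lem:regular}
\begin{itemize}
\item[(a)] Every member of $\cF$ is within $2\zeta$, on $\{0,1\}^V$, of a $\zeta$-regular function.
\item[(b)] If $f$ is $\zeta$-regular and $I$ is an interval, there is an affine function $l$ such that $0\le f-l\le|I|\,\kappa_f(\operatorname{int}I)$ on $\{x\in[0,1]^V:f(x)\in I\}$.
\item[(c)] For $\gamma\in(0,1]$, the class $\cF$ has a $\gamma$-net $\cN\subset\cF$ with $\log|\cN|\le Cn^2\gamma^{-1/2}\log^2(n/\gamma)$.
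\end{itemize}
\end{lemma}

\begin{proof}
(a) Only finitely many values of $g$ matter, so take $g$ piecewise linear and eventually constant. Then
\[
f(x)=\sum_k\pi_k\min\{1,w\cdot x/s_k\},\qquad s_k>0,\quad\pi_k\ge0,\quad\textstyle\sum_k\pi_k\le1 .
\]
We compress the large gaps between scales. Let $\Omega$ be the set of reals within $\log(n/\zeta)$ of some $\log w_i$ with $w_i>0$. Let $\varphi(t)$ be the length of $\Omega\cap(-\infty,t]$. Replace each positive $w_i$ by $w_i'=e^{\varphi(\log w_i)}$ and each $s_k$ by $s_k'=e^{\varphi(\log s_k)}$. These numbers lie in $[1,R]$, where $R=(n/\zeta)^{2n}$. Zero weights stay zero.

For each $i,k$, the ratios $w_i/s_k$ and $w_i'/s_k'$ are equal, or both at least $1$, or both at most $\zeta/n$. Each minimum therefore changes by at most $\zeta$. Now take the weights $w'/(nR)$ and the response
\[
u\mapsto(1-\zeta)\sum_k\pi_k\min\{1,nRu/s_k'\}+\zeta\min\{1,u\}.
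\]
This costs another $\zeta$. Its slopes on $[0,1]$ lie between $\zeta$ and $nR=\zeta e^\Lambda$.

(b) Let $[u_0,u_1]$ be the closure of $\{u\in[0,1]:g(u)\in I\}$. We may assume $u_0<u_1$. Let $l$ be the chord of $g$ over this interval, composed with $x\mapsto w\cdot x$, and let $\sigma$ be the slope of the chord. Concavity gives
\[
0\le f-l\le(\sigma-g'(u_1-))(u_1-u_0)\le|I|\Big(1-\frac{g'(u_1-)}{g'(u_0+)}\Big)\le|I|\,\kappa_f(\operatorname{int}I).
\]

(c) Apply (a) with $\zeta=\gamma/8$, and let $k=\lceil\sqrt{\Lambda/\zeta}\,\rceil$. Cut the levels into $O(k)$ intervals of length at most $1/k$ and interior $\kappa_f$-mass at most $\Lambda/k$. By (b), $g$ is within $\zeta$ of its chord interpolant. The interpolant is a minimum of $O(k)$ affine functions with intercepts in $[0,1]$ and slopes in $[0,e^\Lambda]$. Rounding these coefficients and the weights to multiples of $\zeta e^{-\Lambda}/(Cn)$ costs another $\zeta$. Thus $\cF$ is covered by $\exp(C(n+k)\Lambda)$ balls of radius $\gamma/2$. Choose one member of $\cF$ from each ball that meets it.
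\end{proof}

The remaining lemmas concern one batch, with seed distribution $q$.

\begin{lemma}\label{lem:block}
For every instance $f$ and every function $\psi$,
\begin{equation}\label{eq:block}
\E_f\big[\one{v\notin A_n}\psi(A_n)\big]=\int\psi\,(1-f_v)\,d\mu_v^f .
\end{equation}
If the functions $U_v$ are monotone, with $f_v\le U_v\le1$ and $U_v(\emptyset)=0$, then $r(S,U)\ge r(S,f)$ for all $S$, and
\[
\E_{S\sim q}\big[r(S,U)-r(S,f)\big]\le n\sum_v\int(U_v-f_v)\,d\mu_v^f .
\]
\end{lemma}

\begin{proof}
The cascade agrees with the one in which $v$ is forbidden until $v$ activates. So an unseeded $v$ stays inactive exactly when $\theta_v>f_v(X_v)$, and in that case $A_n=X_v$. Since $X_v$ is independent of $\theta_v$, this proves \eqref{eq:block}.

Run \eqref{eq:process} under $f$ and $U$ with the same seeds and thresholds. By induction, the active sets under $U$ contain those under $f$. Let $A_n$ be the final set under $f$. If no $v\notin A_n$ has $\theta_v\le U_v(A_n)$, then the process under $U$ never leaves $A_n$. For a given $v$, the exceptional event is $\{v\notin A_0,\ f_v(X_v)<\theta_v\le U_v(X_v)\}$. It has probability $\int(U_v-f_v)\,d\mu_v^f$. A union bound finishes the proof.
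\end{proof}

For nonnegative measures write $H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$. Since $P\le2P'+2(\sqrt P-\sqrt{P'})^2$, every $\psi\ge0$ satisfies
\begin{equation}\label{eq:change}
\E_P\psi\le2\,\E_{P'}\psi+2\|\psi\|_\infty H^2(P,P').
\end{equation}
A \emph{hybrid} is an instance that uses either $\hat f_v$ or $f_v^*$ at each node $v$. In the next two lemmas we assume $N\le T$ and $M^2\ge nL$. Then $M\ge2$, $\eta\le1$ and $n^2\gamma\le1$.

\begin{lemma}\label{lem:pilot}
With probability at least $1-1/(2T^2)$, every hybrid $f$ satisfies
\[
H^2(P_f,P_{f^*})\le h^2:=Cn^3L^2N^{-2/3}.
\]
\end{lemma}

\begin{proof}
Fix $V'\subseteq V$ and an instance $f$ with $f_v\in\cN$ on $V'$ and $f_v=f_v^*$ elsewhere. On all chains $y$, define
\[
P^+(y)=q(A_0)\prod_{v\in V'}\big(\ell_v(y;f_v)+2\gamma\big)\prod_{v\notin V'}\ell_v(y;f_v^*)\ \ge\ P_f(y).
\]
If the factors of some unseeded nodes in $P_f$ are replaced by $1/(n+1)$, the result is still a probability law given $A_0$. In it, those nodes have independent uniform activation times in $\{1,\dots,n,\infty\}$. Expanding the product therefore shows that $P^+$ has total mass
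\[
m\le(1+2(n+1)\gamma)^n\le1+Cn^2\gamma .
\]
Also $H^2(P^+,P_f)\le m-1$. Next,
\[
\E_{f^*}\sqrt{P^+/P_{f^*}}=\tfrac12\big(m+1-H^2(P^+,P_{f^*})\big).
\]
By Markov's inequality, the product of $P^+/P_{f^*}$ over the first $N$ cascades is at least $1$ with probability at most $\exp\big(\frac N2(m-1-H^2(P^+,P_{f^*}))\big)$. Take a union bound over the $(|\cN|+1)^n$ choices of $(V',f)$. With the stated probability, every choice whose product is at least $1$ satisfies
\[
H^2(P^+,P_{f^*})\le Cn^2\gamma+\frac2N\big(n\log(|\cN|+1)+\log(2T^2)\big).
\]
For each $v$, the net contains a function $\tilde f_v$ within $\gamma$ of $f_v^*$, and $\ell_v(y;\tilde f_v)+2\gamma\ge\ell_v(y;f_v^*)$ for all $y$. By the definition of $\hat f_v$, every hybrid thus has product at least $1$. Lemma~\ref{lem:regular}(c) and the triangle inequality give the result.
\end{proof}

The pilot error $h$ has order $N^{-1/3}$, which would only give regret $T^{2/3}$. The residual statistic is useful because its bias is quadratic in $h$.

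\begin{lemma}\label{lem:cover}
Condition on first $N$ cascades for which the conclusion of Lemma~\ref{lem:pilot} holds. If $c_0$ is small enough, then with probability at least $1-1/(2T^2)$ we have $f_v^*\in\cC_v$ for every $v$.
\end{lemma}

\begin{proof}
Fix $v$ and $B$. Write $D=D_{v,B}$ and $\Psi=\one{v\notin A_n,\ A_n\in B}$. Note that $|D|\le n$. For $i,k\in\{0,1\}$, let $P_{ik}$ be the law of the hybrid in which $i$ governs $v$ and $k$ governs all other nodes. Index $0$ means $f^*$ and index $1$ means $\hat f$.

\emph{Mean.} If $v$ follows $\hat f_v$, the summands of $D$ are martingale differences. So $\E_{10}D=\E_{11}D=0$. Let $F_j$ be the expectation of $\Psi$ when the cascade is continued from $(A_0,\dots,A_j)$ under $\hat f$. Then $F_n=\Psi$, and
\begin{align*}
F_{j-1}&=\one{v\notin A_{j-1}}\,s_{v,j}(\hat f)\,Q_j,\\
\E_{01}[F_j\mid A_0,\dots,A_{j-1}]&=\one{v\notin A_{j-1}}\,s_{v,j}(f^*)\,Q_j .
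\end{align*}
Thus the $j$-th summand of $D$ has mean $\E_{01}[F_j-F_{j-1}]$ under $P_{01}$. Summing over $j$ and using \eqref{eq:block},
\[
\E_{01}D=\E_{01}\Psi-\E_{11}\Psi=\int_B(\hat f_v-f_v^*)\,d\hat\mu_v .
\]
The likelihood factorizes as $P_{ik}=\varphi_i^2\chi_k^2$, where $\varphi_i^2$ is the factor of $v$. Hence
\[
P_{00}-P_{01}-P_{10}+P_{11}=\big[(\varphi_0-\varphi_1)(\chi_0+\chi_1)\big]\big[(\varphi_0+\varphi_1)(\chi_0-\chi_1)\big].
\]
Each bracket has $\ell_2$ norm at most $3h$ by Lemma~\ref{lem:pilot}. By Cauchy--Schwarz, the left side has $\ell_1$ norm at most $9h^2$. Therefore
\[
\Big|\E_{00}D-\int_B(\hat f_v-f_v^*)\,d\hat\mu_v\Big|\le9nh^2 .
\]

\emph{Variance.} Orthogonality of martingale differences and $Q_j\le1$ give
\[
\E_{11}D^2\le\sum_j\E_{11}F_{j-1}=n\,\E_{11}\Psi\le n\hat\mu_v(B).
\]
By \eqref{eq:change}, $\E_{00}D^2\le2n(\hat\mu_v(B)+nh^2)$.

\emph{Concentration.} By Sauer's lemma, halfspaces cut out at most $(2^n+1)^{n+1}$ subsets of the cube. So $\lambda:=\log(4nT^2|\cB|)\le Cn^2L$. By Bernstein's inequality and a union bound, with the stated probability all $v,B$ satisfy
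\[
|\bar D_{v,B}-\E_{00}D|\le2\sqrt{\big(\hat\mu_v(B)+nh^2\big)\frac{n\lambda}N}+\frac{2n\lambda}N\le\eta\hat\mu_v(B)+nh^2+\frac{3n\lambda}{N\eta}.
\]
It remains to check that $10nh^2+3n\lambda/(N\eta)\le\eta/M$. The left side is at most $Cn^4L^2N^{-3/5}$. The right side is $nL/M^3\ge c_0^{-3}n^4L^4N^{-3/5}$. So the inequality holds for small $c_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:main}

We first combine the lemmas with Theorem~\ref{thm:env}. Write $r(S)=r(S,f^*)$.

\begin{proposition}\label{prop:batch}
For every nonempty $\cA$ and every $N\le T$, with probability at least $1-T^{-2}$ the output of $\mathrm{Batch}(\cA,N)$ satisfies
\[
\bar r(S)\ge r(S)\ \text{ for all }S,\qquad\frac1{|\cA|}\sum_{S\in\cA}\big(\bar r(S)-r(S)\big)\le\epsilon_N .
\]
\end{proposition}

\begin{proof}
If $M^2<nL$, then $N^{2/5}\le4n^3L^3/c_0^2$. So $\epsilon_N\ge n$ for large $C_0$, and there is nothing to prove. Otherwise, work on the events of Lemmas~\ref{lem:pilot} and~\ref{lem:cover}. Then $U_v\ge f_v^*$, and Lemma~\ref{lem:block} gives the first claim.

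By \eqref{eq:conf} and the triangle inequality, $\cC_v$ satisfies \eqref{eq:tests} around $f_v^*$, with measure $\hat\mu_v$ and tolerance $2\eta$. Theorem~\ref{thm:env} gives
\[
\int(U_v-f_v^*)\,d\hat\mu_v\le Cn^2L^3\eta .
\]
The function
\[
\psi=\one{v\notin A_n}\,\frac{U_v(A_n)-f_v^*(A_n)}{1-f_v^*(A_n)}
\]
takes values in $[0,1]$. Apply \eqref{eq:change} to it, with the laws $P_{00}$ and $P_{01}$ from the proof of Lemma~\ref{lem:cover}. By \eqref{eq:block}, this reads
\[
\int(U_v-f_v^*)\,d\mu_v^{f^*}\le2\int(U_v-f_v^*)\,d\hat\mu_v+2h^2\le Cn^2L^3\eta .
\]
Lemma~\ref{lem:block} now bounds the average gap by $Cn^4L^3\eta$. Since $\eta\le4c_0^{-2}n^3L^3N^{-2/5}$, this is at most $\epsilon_N$ for large $C_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In each round the seed set is uniform on a family determined by the past. Charge the round $\opt$ minus the average of $r$ over that family. Then $R(T)$ is the expected total charge. At most $T$ batches are completed, and each uses fresh cascades. So with probability at least $1-1/T$, all of them satisfy Proposition~\ref{prop:batch}. The complementary event contributes at most $n$ to $R(T)$. Assume from now on that all completed batches succeed.

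If a batch keeps at least half of $\cA$, then the nonnegativity of $\bar r-r$ gives
\begin{equation}\label{eq:keep}
\frac1{|\cA'|}\sum_{S\in\cA'}r(S)\ge\beta-2\epsilon_N .
\end{equation}
So the average of $r$ over $\cA^{\rm best}$ is always at least $\lo$. If a phase ends with $\cA'=\emptyset$, then every seed set was discarded in that phase, so $\opt<\beta$. Hence $\lo\le\opt\le\hi$ throughout. In particular, the rounds after the last phase have total charge at most $1$.

Each phase multiplies $\hi-\lo$ by at most $3/4$, so there are $O(L)$ phases. Divide each phase into \emph{runs}, which are maximal sequences of consecutive batches with $N=1,2,4,\dots$. Every run except the last in its phase at least halves $\cA$. Since $|\cS|\le2^n$, there are $O(nL)$ runs in total.

The first batch of a run has total charge at most $2n$. A batch with $N\ge2$ follows a completed batch with parameter $N/2$, so $N\le T$. That earlier batch kept at least half of its family and had $\epsilon_{N/2}>\Delta/8$. By \eqref{eq:keep}, each round of the current batch is charged at most
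\[
\hi-\beta+2\epsilon_{N/2}=\Delta/2+2\epsilon_{N/2}\le6\epsilon_{N/2}.
\]
Summing over the powers of two $N\le T$, a run has total charge at most
\[
2n+\sum_N12N\epsilon_{N/2}\le Cn^7L^6T^{3/5}.
\]
Multiplying by the number of runs gives $R(T)\le Cn^8L^7T^{3/5}$.
\end{proof}

\end{document}
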